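# The number of populations limits the cancellation of bump wandering in Heaviside neural fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bumps of persistent neural activity store continuous variables, and noise degrades these memories by making the bumps wander. Cihak, Eissa, and Kilpatrick found that correlating the noise to excitatory (E) and inhibitory (I) populations slows this wandering. We determine how far the effect can go. We consider a linearly stable bump in a ring network of $m$ populations, with Heaviside firing rates, even Lipschitz kernels, and smooth additive noise of small variance $\epsilon$ that respects the symmetries of the ring. Suppose all populations receive nonzero noise of comparable strength at fine spatial scales. We prove that the rescaled bump position converges to Brownian motion, with a diffusion coefficient at least of order $\epsilon^m$, whatever the connectivity and the interpopulation correlations. The exponent is sharp. For every $m\ge2$ we construct a network obeying Dale's law whose diffusion coefficient under shared noise has order exactly $\epsilon^m$. For an E/I pair whose cross connections weaken with distance, the order is either $\epsilon$ or $\epsilon^2$, and every stable bump attains $\epsilon^2$ for some noise.

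## 1. Introduction

When an animal holds a location in mind, the remembered value is carried by a localized bump of cortical activity. The bump drifts during the delay, and its drift predicts the error in the subsequent report [7, 19]. Neural field models reproduce this behavior. Translation symmetry provides a ring of stable bumps [3], and noise of variance $\epsilon$ makes a bump diffuse along the ring. Perturbation theory gives the diffusion coefficient as $\epsilon D_{\rm lin}$ with an explicit constant [14], so the memory lasts for a time of order $\epsilon^{-1}$.

Cihak, Eissa, and Kilpatrick [6] carried out this calculation with separate E and I populations. They showed that the I bump follows the E bump while the E bump moves away from the I bump. As a result, noise shared by the two populations causes *less* wandering than independent noise. Ahmed, Cihak, and Handy [2] recently extended the leading-order theory to two interneuron subtypes. Correlations are also known to protect line attractors [16], to be cancelled by inhibition in balanced networks [17], and to permit noise-free linear decoding [12].

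These findings leave open how much protection correlations can give. The formula for $D_{\rm lin}$ in [6] can vanish, even for the synaptic parameters used there. It then says nothing about how long the memory lasts, or whether the bump wanders at all. Known lower bounds on diffusion are first-order results for Poisson spiking or nondegenerate noise [5, 15], so they do not address this case. Rigorous phase reductions such as [1, 13] assume smooth nonlinearities, which excludes the Heaviside models of [2, 6].

Here we answer the question for Heaviside fields with additive noise on a ring and any number $m$ of populations (Section 2). We assume that the bump is linearly stable (Section 3), and that every population receives comparable, nonzero noise at high wavenumbers. In Section 4 we prove the following.

- The bump has a diffusion coefficient $D(\epsilon)$, and it converges to Brownian motion on the time scale $1/D(\epsilon)$, even when $D_{\rm lin}=0$ (Theorem 4.1).
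- Every such network satisfies $\liminf_{\epsilon\to0}D(\epsilon)/\epsilon^m>0$ (Theorem 4.2).
- For each $m\geq2$, an explicit network of E and I populations has $D(\epsilon)\asymp\epsilon^m$ under shared noise (Theorem 4.6).

Thus correlations can change the exponent of the memory lifetime, and the largest possible exponent is the number of populations.

Our construction makes the circuit perform Richardson extrapolation to zero noise, an idea also used in quantum error mitigation [18]. The lower bound shows that no circuit in this class does better. It combines a fluctuation–response inequality of the type in [8] with perturbations that vanish to a prescribed order at the bump interfaces. These perturbations isolate high-order responses without a high-order expansion of the dynamics, so the nonsmooth exponential kernels of [2, 6] are allowed.

## 2. The Model

On the ring $\mathbb R/2\pi\mathbb Z$, the synaptic inputs $u=(u_1,\dots,u_m)$ obey

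$$\tau_b\,du_b=\Big[-u_b+\sum_{c=1}^m w_{bc}*H(u_c-\theta_c)\Big]dt+\epsilon^{1/2}dW_b,\qquad b=1,\dots,m. \tag{2.1}$$

Here $H$ is the Heaviside function, $\tau_b>0$, and the kernels $w_{bc}$ are even and Lipschitz. Other circumferences reduce to this one by rescaling. *Dale's law* means that for each $c$ the kernels $w_{1c},\dots,w_{mc}$ are all nonnegative (E) or all nonpositive (I). Our lower bound does not require it.

The noise is white in time, smooth in space, and invariant in law under rotations and reflections:

$$W(x,t)=\sum_{k\ge0}S(k)^{1/2}\big[B_k(t)\cos kx+B_k'(t)\sin kx\big]. \tag{2.2}$$

The $B_k,B_k'$ are independent standard Brownian motions in $\mathbb R^m$. The real positive semidefinite matrices $S(k)$ do not depend on $\epsilon$ and decay faster than any power of $k$. Their off-diagonal entries are the interpopulation correlations. We use additive noise, as in [2]. The noise in [6] is multiplicative, but its variance formulas involve only the noise amplitude at threshold.

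Put $\nu=\epsilon^{1/2}$ and $\Lambda=\operatorname{diag}(1/\tau_b)$, and write (2.1) as

$$du=F(u)\,dt+\nu\Lambda\,dW,\qquad F(u)=-\Lambda u+G(u).$$

We use the norms $\|z\|_0=\max_b\sup_x|z_b(x)|$ and $\|z\|_1=\|z\|_0+\|z'\|_0$. Constants $C$ are independent of $\epsilon$. The notation $\asymp$ means that the ratio stays between two positive constants as $\epsilon\to0$.

## 3. Deterministic Analysis

### 3.1. Stationary solutions and eigenvalues

A *bump* is an even stationary solution $U$ of the noiseless equation with half-widths $a_b\in(0,\pi)$ such that

$$U_b>\theta_b\ \text{ on }(-a_b,a_b),\qquad U_b<\theta_b\ \text{ off }[-a_b,a_b],\qquad \alpha_b:=-U_b'(a_b)>0.$$

Since $U_b'(x)=\sum_c[w_{bc}(x+a_c)-w_{bc}(x-a_c)]$, the derivative $U'$ is Lipschitz.

As in [3, 4, 6], the linearization localizes to the interfaces. For $\sigma=\pm1$, let $\mathbf w_{c\sigma}$ be the function with components $\tau_b^{-1}w_{bc}(x-\sigma a_c)$, and set

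$$Lz=-\Lambda z+\sum_{c,\sigma}\frac{z_c(\sigma a_c)}{\alpha_c}\,\mathbf w_{c\sigma},\qquad \eta_b^\pm(z)=\frac{z_b(a_b)\pm z_b(-a_b)}{2\alpha_b}.$$

The vectors $\eta^+$ and $\eta^-$ measure changes in the half-widths and centers. They satisfy $\eta^\pm(Lz)=A^\pm\eta^\pm(z)$, where

$$A^\pm_{bc}=\frac1{\tau_b}\Big[-\delta_{bc}+\frac{w_{bc}(a_b-a_c)\pm w_{bc}(a_b+a_c)}{\alpha_b}\Big].$$

The formula for $U'$ gives $A^-(1,\dots,1)^T=0$. Throughout we assume linear stability:

**(B)** *$U$ is a bump, $0$ is an algebraically simple eigenvalue of $A^-$, and the remaining eigenvalues of $A^-$ and all eigenvalues of $A^+$ have negative real part.*

Let $(\ell_1,\dots,\ell_m)$ be the left null vector of $A^-$ with $\sum_b\ell_b=1$, and define $\ell(z)=\sum_b\ell_b\eta_b^-(z)$. The weight $\ell_b$ is the contribution of the $b$th center to the remembered position. We have

$$\ell L=0,\qquad \ell(U)=0,\qquad \ell(U')=-1,\qquad \ell(\mathbf w_{c\sigma})=\frac{\sigma\ell_c}{2\tau_c}. \tag{3.1}$$

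The last identity follows by comparing coefficients of $z_c(\sigma a_c)$ in $\ell(Lz)=0$.

Along $e^{Lt}z$, the vectors $\eta^\pm$ stay bounded, and they decay exponentially if $\ell(z)=0$. Variation of constants therefore gives $K\ge1$ and $0<\gamma<\min_b1/\tau_b$ with

$$\|e^{Lt}z\|_0\le K\|z\|_0,\qquad \|e^{Lt}z\|_0\le Ke^{-\gamma t}\|z\|_0\ \text{ if }\ell(z)=0. \tag{3.2}$$

### 3.2. Perturbations of the interfaces

**Lemma 3.1.** *Let $z,\tilde z\in C^1$, with $\varrho=\|z\|_1+\|\tilde z\|_1$ sufficiently small. The active region of $U_b+z_b$ is an interval $[x_{b-},x_{b+}]$, where $x_{b\sigma}=\sigma a_b+O(\|z\|_0)$. Write $h_{b\sigma}=\tilde x_{b\sigma}-x_{b\sigma}$, $|h|=\max|h_{b\sigma}|$, and $\delta G=G(U+\tilde z)-G(U+z)$. Then*

$$\sigma\alpha_bh_{b\sigma}=(\tilde z_b-z_b)(\tilde x_{b\sigma})+O(\varrho|h|),\qquad |h|\le C\|\tilde z-z\|_0, \tag{3.3}$$

$$\|\delta G\|_1\le C|h|,\qquad \Big\|\delta G-\sum_{c,\sigma}\sigma h_{c\sigma}\mathbf w_{c\sigma}\Big\|_0\le C\varrho|h|, \tag{3.4}$$

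$$\|F(U+\tilde z)-F(U+z)-L(\tilde z-z)\|_0\le C\varrho\|\tilde z-z\|_1. \tag{3.5}$$

*There is a unique small number $\phi(z)$ with $\ell\big((U+z)(\cdot+\phi(z))\big)=0$. It satisfies $\phi(0)=0$ and*

$$\phi(\tilde z)-\phi(z)=\ell(\tilde z-z)+O(\varrho\|\tilde z-z\|_1). \tag{3.6}$$

*Proof.* Near $\sigma a_b$, the slope of $U_b+z_b$ is $-\sigma\alpha_b+O(|x-\sigma a_b|+\varrho)$. Away from these two points, $U_b-\theta_b$ is bounded away from zero. This proves the first assertion.

The threshold conditions give
$$(U_b+z_b)(\tilde x_{b\sigma})-(U_b+z_b)(x_{b\sigma})=-(\tilde z_b-z_b)(\tilde x_{b\sigma}),$$
and the mean value theorem yields (3.3). Next,
$$G_b(U+z)(x)=\tau_b^{-1}\sum_c\int_{x_{c-}}^{x_{c+}}w_{bc}(x-y)\,dy,$$
so (3.4) holds because the kernels are Lipschitz. Replacing $\tilde x_{b\sigma}$ by $\sigma a_b$ in (3.3) costs $O(\varrho\|\tilde z-z\|_1)$, which gives (3.5).

Finally, $s\mapsto\ell((U+z)(\cdot+s))$ has value $\ell(z)$ at $0$ and slope $-1+O(|s|+\varrho)$. The same argument applied to its root gives (3.6). ∎

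In particular, $F$ is locally Lipschitz on a $C^1$ neighborhood of the translates of $U$. Equation (2.1) thus has a pathwise unique solution until it leaves that neighborhood, and we stop it if it does. The bump centers $\Delta_b=(x_{b-}+x_{b+})/2$ are lifted continuously to $\mathbb R$. We enlarge $K$ so that $\|\delta G\|_1\le K\|\tilde z-z\|_0$ and $\operatorname{Lip}(\partial_xG)\le K$.

### 3.3. Relaxation over a fixed time window

Fix $T>0$ with $(1+K^2T)e^{-\gamma T}\le\frac14$. For $\omega\in C([0,T];C^2)$ with $\omega(0)=0$, put $|\omega|=\sup_t\|\omega(t)\|_{C^2}$ and solve

$$u(t)=U+z+\int_0^tF(u(s))\,ds+\omega(t).$$

The displacement and the recentered shape at the end of the window are

$$\Phi(z,\omega)=\phi(u(T)-U),\qquad \Psi(z,\omega)=u(\cdot+\Phi,T)-U.$$

Let
$$\mathcal Z=\{z\in C^1:\ \ell(z)=0,\ \|z\|_1\le\delta_1,\ \operatorname{Lip}(U'+z')\le 2K/\gamma+2\}.$$
This set is closed in $C^1$ and contains $0$.

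**Lemma 3.2.** *There are $\delta_1,\delta_2>0$ such that, for $z,\tilde z\in\mathcal Z$ and $|\omega|\le\delta_2$, we have $\sup_{t\le T}\|u(t)-U\|_1\le C(\|z\|_1+|\omega|)$ and $\Psi(z,\omega)\in\mathcal Z$. With $\varrho=\|z\|_1+\|\tilde z\|_1+|\omega|$,*

$$\|\Psi(\tilde z,\omega)-\Psi(z,\omega)\|_1\le\tfrac12\|\tilde z-z\|_1,\qquad \|\Psi(0,\omega)\|_1\le C|\omega|, \tag{3.7}$$

$$|\Phi(\tilde z,\omega)-\Phi(z,\omega)|\le C\varrho\|\tilde z-z\|_1,\qquad |\Phi(0,\omega)-\ell(\omega(T))|\le C|\omega|^2. \tag{3.8}$$

*Proof.* The first bound follows from Gronwall's inequality. The formula
$$u(T)=e^{-\Lambda T}u(0)+\int_0^Te^{-\Lambda(T-s)}\big[G(u(s))-\Lambda\omega(s)\big]ds+\omega(T)$$
shows, for $\delta_2\le\frac12$, that
$$\operatorname{Lip}(u'(T))\le\tfrac14(2K/\gamma+2)+K/\gamma+2\delta_2\le2K/\gamma+2.$$
Hence translating $u(T)$ by $s$ changes it by at most $C|s|$ in $\|\cdot\|_1$.

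Let $d=\tilde u-u$ be the difference of the two solutions. Gronwall's inequality gives $\|d(t)\|_1\le C\|d(0)\|_1$. By (3.5),
$$\|d(t)-e^{Lt}d(0)\|_0\le C\varrho\|d(0)\|_1.$$
Since $\ell(d(0))=0$, equations (3.1) and (3.6) give the first part of (3.8). Inserting the same estimate and (3.2) into $\dot d=-\Lambda d+\delta G$ yields
$$\|d(T)\|_1\le\big[(1+K^2T)e^{-\gamma T}+C\varrho\big]\|d(0)\|_1.$$
Recentering adds at most $C\varrho\|d(0)\|_1$. This proves the contraction in (3.7) when $\delta_1,\delta_2$ are small.

For $z=0$, equations (3.1) and (3.5) give $\ell(F(u))=O(|\omega|^2)$. Together with (3.6), this proves the remaining two bounds. Choosing $C\delta_2\le\delta_1/2$ makes $\mathcal Z$ invariant. ∎

When $|\omega|>\delta_2$, we define $\Phi$ and $\Psi$ by replacing $\omega$ with $0$. After increasing $C$, estimates (3.7) and (3.8) then hold for all $\omega$.

## 4. Analysis of stochastic bump motion

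### 4.1. The diffusion coefficient

We observe the field at times $jT$ in the frame of the bump. Given $z_0\in\mathcal Z$ independent of $W$, set $\Theta_0=0$ and

$$\omega_j(x,t)=\Lambda\big[W(x+\Theta_{j-1},(j-1)T+t)-W(x+\Theta_{j-1},(j-1)T)\big],$$

$$\Theta_j=\Theta_{j-1}+\Phi(z_{j-1},\nu\omega_j),\qquad z_j=\Psi(z_{j-1},\nu\omega_j).$$

Rotation invariance and independence of increments make the $\omega_j$ independent and identically distributed. By Fernique's theorem, $|\omega_j|$ has Gaussian tails. Until the first window with $\nu|\omega_j|>\delta_2$, the solution started at $U+z_0$ satisfies $u(\cdot+\Theta_j,jT)=U+z_j$ exactly.

By (3.7), two chains driven by the same $\omega_j$ satisfy

$$\|\tilde z_j-z_j\|_1\le2^{-j}\|\tilde z_0-z_0\|_1,\qquad \|z_j\|_1\le2^{-j}\|z_0\|_1+C\nu\sum_{i\le j}2^{i-j}|\omega_i|. \tag{4.1}$$

Composing the maps in reverse order, as in [9], gives a Cauchy sequence whose limit has the unique stationary law. Under this law, $\|z_0\|_1/\nu$ has Gaussian tails uniformly in $\epsilon$. We write $\mathbb E_*$ for the stationary chain and $\mathbb E_z$ for the chain started at $z$.

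Reflection symmetry gives $\mathbb E_0\Theta_j=0$ for all $j$. By (3.8) and (4.1), the limit $\chi(z)=\lim_j\mathbb E_z\Theta_j$ therefore exists, with $\chi(0)=0$ and

$$|\mathbb E_z\Theta_j-\chi(z)|\le C2^{-j},\qquad |\chi(\tilde z)-\chi(z)|\le C(\nu+\|z\|_1+\|\tilde z\|_1)\|\tilde z-z\|_1. \tag{4.2}$$

Following Gordin's method [11], define

$$Y(z,\omega)=\Phi(z,\nu\omega)+\chi(\Psi(z,\nu\omega))-\chi(z),\qquad Y_j=Y(z_{j-1},\omega_j).$$

The Markov property gives $\mathbb EY(z,\omega_1)=0$ for every $z$. Hence
$$\Theta_j+\chi(z_j)-\chi(z_0)=Y_1+\dots+Y_j$$
is a martingale. The function $Y$ is bounded and Lipschitz in $z$, uniformly in $\omega$ and $\epsilon$. We define

$$D(\epsilon)=T^{-1}\,\mathbb E_*Y_1^2 .$$

The corresponding coefficient of the linearized equation is

$$D_{\rm lin}=\mathbb E\,\ell(\Lambda W(1))^2=\sum_{k\ge1}\mathbf p(k)^TS(k)\,\mathbf p(k),\qquad \mathbf p_b(k)=\frac{\ell_b\sin ka_b}{\tau_b\alpha_b}. \tag{4.3}$$

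Below, $n=\lceil\log^2\epsilon\rceil$. A quantity is *negligible* if it is $O(\epsilon^A)$ for every $A$, as $2^{-n}$ is. We write $\tilde O(\nu^q)$ for a quantity bounded by a deterministic constant times $\nu^q$ times a fixed power of $n$.

**Theorem 4.1.** *Under (B),*
$$\big|D(\epsilon)^{1/2}-(\epsilon D_{\rm lin})^{1/2}\big|\le C\epsilon.$$
*Suppose also that $D(\epsilon)\ge\epsilon^A$ for some $A$ and all small $\epsilon$, and let $u(0)=U$. For each fixed $s$, the probability that the solution is stopped before time $s/D(\epsilon)$ tends to $0$. The processes $\Delta_b(s/D(\epsilon))$, $b=1,\dots,m$, converge jointly in law, locally uniformly in $s$, to one and the same standard Brownian motion.*

*Proof.* Estimates (3.7), (3.8), and (4.2) give
$$|Y(z,\omega)-\nu\ell(\omega(T))|\le C(\nu+\|z\|_1+\nu|\omega|)^2.$$
Taking $L^2$ norms proves the first claim.

For the second, consider the stationary chain and let $N=\lfloor s/(TD)\rfloor$, which is polynomially bounded in $1/\epsilon$. Outside an event of negligible probability, $\nu|\omega_j|$, $\|z_j\|_1$, and $|Y_j|$ are $\tilde O(\nu)$ for all $j\le N+1$. Since $Y$ is bounded, $\mathbb E_*\max_{j\le N}|Y_j|\to0$. For the same reason, $\mathbb E_*Y_1^4\le\tilde O(\nu^2)D$ up to a negligible term.

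By (4.1), $|\operatorname{Cov}(Y_i^2,Y_j^2)|\le C2^{-|i-j|}$. Consequently
$$\mathbb E_*\sum_{j\le N}Y_j^2\to s,\qquad \operatorname{Var}\sum_{j\le N}Y_j^2\le CN\big(n\,\mathbb E_*Y_1^4+2^{-n}\big)\to0.$$
Martingales started at $0$ converge to standard Brownian motion if their largest jump on each bounded interval tends to $0$ in $L^1$ and their quadratic variation at each time $s$ tends to $s$ in probability [10, Theorem 7.1.4]. This applies to $\sum_jY_j$. It also gives the limit of $\Theta_j$, since $\max_{j\le N}|\chi(z_j)|\to0$ in probability.

By (3.8) and (4.1), starting at $0$ instead changes every $\Theta_j$ by at most $C\|z_0\|_1$. Finally, outside an event of negligible probability, no window up to $N+1$ is truncated and $\Delta_b(t)=\Theta_{\lfloor t/T\rfloor}+\tilde O(\nu)$ throughout. ∎

The Brownian limit determines $D(\epsilon)$ up to a factor $1+o(1)$, so the choices of $T,\delta_1,\delta_2$ are immaterial.

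For the next two subsections, let $\mathcal G$ be the event that $\|z_0\|_1\le\nu n$ and $|\omega_j|\le n$ for all $j\le3n$. Its complement has negligible probability, both for $z_0=0$ and in stationarity. On $\mathcal G$, Lemma 3.2 gives

$$\|u(t)-U\|_1=\tilde O(\nu)\quad(t\le3nT),\qquad \Theta_j=\phi(u(jT)-U)\quad(j\le3n). \tag{4.4}$$

Since $|\Theta_j|\le Cj$ always, the complement contributes negligibly to moments of these $\Theta_j$.

### 4.2. An interface based lower bound

Spatially uniform noise preserves evenness and never moves the bump [14]. A lower bound therefore needs a hypothesis on the noise:

**(N)** *There is $c_0>0$ such that, for infinitely many $k$, we have $S(k)\ne0$ and $S_{bb}(k)\sin^2(ka_b)\ge c_0\operatorname{tr}S(k)$ for all $b$.*

This places no restriction on interpopulation correlations. It holds whenever the spectra $S_{bb}(k)$ are positive with bounded ratios for large $k$. Indeed, by recurrence of torus rotations, $(ka_b)_b$ returns arbitrarily close to $(a_b)_b$ modulo $2\pi$ infinitely often.

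**Theorem 4.2.** *Under (B) and (N),*
$$\liminf_{\epsilon\to0}D(\epsilon)/\epsilon^m>0.$$
*If, in addition, all time constants are equal and exactly $m_+$ of the weights $\ell_b$ are positive, then also $\liminf_{\epsilon\to0} D(\epsilon)/\epsilon^{2m_+}>0$.*

In particular, (B) and (N) imply the Brownian limit in Theorem 4.1. The proof uses three lemmas.

Let $\mathcal H$ be the linear span of the functions $\Lambda\rho\cos kx$ and $\Lambda\rho\sin kx$, with $k\ge0$ and $\rho\in\operatorname{range}S(k)$. It is closed under differentiation. A *control* is a finite sum $v$ of terms $f(t)g(x)$, where $g\in\mathcal H$ and $f$ is Lipschitz, zero at $0$, and constant after $T$.

Let $\Theta_n[v]$ be the position obtained from a stationary $z_0$ when $\Lambda W$ is replaced by $\Lambda W+v$. For each fixed control, (4.4) still holds on $\mathcal G$, because $|\cdot|$ is rotation invariant. The first lemma says that a bump which diffuses slowly must respond weakly to every control.

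**Lemma 4.3.** *For any two controls, $|\mathbb E_*(\Theta_n[v]-\Theta_n[\tilde v])|\le C_{v,\tilde v}D^{1/2}+C2^{-n}$.*

*Proof.* The control replaces $\omega_1$ by $\omega_1+v$. The later inputs remain independent with their original law. By (4.2),
$$\mathbb E_*\Theta_n[v]=\mathbb E_*Y(z_0,\omega_1+v)+\mathbb E_*\chi(z_0)+O(2^{-n}).$$
Adding $v$ amounts to adding bounded deterministic drifts on $[0,T]$ to finitely many Brownian motions in (2.2). By the Cameron–Martin theorem, the law of $\omega_1+v$ has a square integrable density with respect to that of $\omega_1$. This density does not depend on $\epsilon$. The Cauchy–Schwarz inequality bounds the first term by $C_v(TD)^{1/2}$. ∎

Next we find a profile in $\mathcal H$ that is nearly invisible to the interfaces.

**Lemma 4.4.** *Under (N), there are nonzero numbers $r_1,\dots,r_m$ and functions $g_0,\dots,g_{m-1}\in\mathcal H$ such that*

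$$g_{p,b}(\sigma a_b+y)=\sigma\alpha_br_b\,\frac{y^p}{p!}+O(|y|^{p+1})\qquad\text{for all }p,b,\sigma. \tag{4.5}$$

*Proof.* To each $g\in\mathcal H$ associate the array of derivatives $\partial_x^ig_b(\sigma a_b)$, $0\le i\le m-1$. These arrays form a linear subspace of a finite-dimensional space, and hence a closed set.

Fix a population $c$. For $k$ as in (N), let $\rho$ be the $c$th column of $S(k)/\operatorname{tr}S(k)$. Then $|\rho|\le1$ and $|\rho_c\sin ka_c|\ge c_0$. The function
$$k^{1-m}\Lambda\rho\,\sin\big(kx-(m-1)\pi/2\big)$$
lies in $\mathcal H$. Its derivatives of order below $m-1$ are $O(1/k)$, and its derivative of order $m-1$ is the odd function $\Lambda\rho\sin kx$.

Pass to a subsequence along which the arrays converge. By closedness, some $g\in\mathcal H$ satisfies
$$\partial_x^ig_b(\sigma a_b)=0\quad(i<m-1),\qquad \partial_x^{m-1}g_b(\sigma a_b)=\sigma\alpha_br_b,$$
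with $r_c\ne0$. A generic linear combination of the functions obtained for $c=1,\dots,m$ has every $r_b\neq0$. For that combination $g$, take $g_p=\partial_x^{m-1-p}g$. ∎

We displace the interfaces with $f_2g_0$ and probe them with $f_1g_p$. With $r=(r_1,\dots,r_m)^T$, define

$$\kappa_b(t)=\int_0^te^{-(t-s)/\tau_b}\,df_1(s),\qquad \zeta(t)=\int_0^te^{A^-(t-s)}r\,df_2(s),$$

$$I_p=\sum_b\frac{\ell_br_b}{\tau_b}\int_0^\infty\kappa_b(t)\,\zeta_b(t)^p\,dt .$$

**Lemma 4.5.** *For $0\le p\le m-1$, on $\mathcal G$,*

$$\sum_{i=0}^p(-1)^{p-i}\binom pi\Big(\Theta_n[if_2g_0+f_1g_p]-\Theta_n[if_2g_0]\Big)=\nu^{p+1}I_p+\tilde O(\nu^{p+2}).$$

*Proof.* Fix $i$. Let $u$ and $\tilde u$ be the solutions with controls $if_2g_0$ and $if_2g_0+f_1g_p$. Write
$$\tilde u_b-u_b=\nu\kappa_bg_{p,b}+d_b,\qquad\text{so that}\qquad \dot d=-\Lambda d+\delta G,\quad d(0)=0.$$
Let $\bar h=\sup_{t\le nT}|h(t)|$ be the largest difference between their interfaces. By (3.4), $\|d\|_1\le C\bar h$.

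Put $Q_{b\sigma}=\nu\kappa_bg_{p,b}(\tilde x_{b\sigma})$. By (4.4) and (4.5), $Q_{b\sigma}=\tilde O(\nu^{p+1})$. Equations (3.3) and (3.4) become

$$\sigma\alpha_bh_{b\sigma}=d_b(\sigma a_b)+Q_{b\sigma}+\tilde O(\nu)\bar h,\qquad \dot d=Ld+\sum_{b,\sigma}\frac{Q_{b\sigma}}{\alpha_b}\mathbf w_{b\sigma}+\tilde O(\nu)\bar h, \tag{4.6}$$

with the last error measured in $\|\cdot\|_0$. By (3.2), the second equation gives $\|d\|_0\le\tilde O(\nu^{p+1})+\tilde O(\nu)\bar h$. The first then gives $\bar h=\tilde O(\nu^{p+1})$.

Since $\kappa_b(nT)$ is negligible, (3.6) shows that the difference of the two final positions is $\ell(d(nT))+\tilde O(\nu^{p+2})$. Replacing $\tilde x_{b\sigma}$ by $x_{b\sigma}$ in $Q_{b\sigma}$ costs $O(\nu\bar h)$. Applying $\ell$ to the second equation in (4.6), and using (3.1) and (4.5), we find that this difference equals

$$\frac{\nu}{p!}\sum_{b,\sigma}\frac{\ell_br_b}{2\tau_b}\int_0^{nT}\kappa_b(t)\big(x^{(i)}_{b\sigma}(t)-\sigma a_b\big)^p\,dt+\tilde O(\nu^{p+2}). \tag{4.7}$$

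Here $x^{(i)}_{b\sigma}$ are the interfaces under the control $if_2g_0$.

By (3.2), (3.5), and (4.4), that control changes the uncontrolled solution by
$$i\nu\int_0^te^{L(t-s)}g_0\,df_2(s)+\tilde O(\nu^2)\quad\text{in }\|\cdot\|_0.$$
Since $\eta^+(g_0)=0$ and $\eta^-(g_0)=r$, equation (3.3) gives
$$x^{(i)}_{b\sigma}=x^{(0)}_{b\sigma}+i\nu\zeta_b+\tilde O(\nu^2).$$
The $p$th finite difference in $i$ of $(x^{(i)}_{b\sigma}-\sigma a_b)^p$ is therefore $p!\,\nu^p\zeta_b^p+\tilde O(\nu^{p+1})$. Substitute this in (4.7) and sum over $\sigma$. The integral beyond $nT$ is negligible. ∎

*Proof of Theorem 4.2.* Lemmas 4.3 and 4.5 give
$$\nu^{p+1}|I_p|\le CD^{1/2}+\tilde O(\nu^{p+2}).$$
Hence $\liminf D/\epsilon^{p+1}>0$ as soon as $I_p\ne0$ for some $f_1,f_2$. Suppose, for a contradiction, that $I_p=0$ for all $f_1,f_2$ and all $p\le m-1$.

By dominated convergence, these identities extend to step functions with jumps in $(0,T)$. Taking $f_1$ to be a unit step at $s$ gives

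$$J_p(s):=\sum_b\frac{\ell_br_b}{\tau_b}\int_s^\infty e^{-(t-s)/\tau_b}\zeta_b(t)^p\,dt=0,\qquad 0<s<T.$$

Fix $s_0\in(0,T)$. We extract three consequences.

(a) The case $p=0$ gives $\sum_b\ell_br_b=0$.

(b) If $m\ge2$, let $f_2$ be a unit step at $s_0$. Then $\zeta$ jumps by $r$, so $J_1'$ jumps by $-\sum_b\ell_br_b^2/\tau_b$. This sum therefore vanishes.

(c) For $2\le p\le m-1$, let $f_2$ be the indicator of $[s_0,s_0+\delta)$. Then $\zeta=r+O(\delta)$ on that interval, and $\zeta=O(\delta)$ uniformly afterwards. For $s<s_0$,
$$J_p(s)=\delta\sum_b\frac{\ell_br_b^{p+1}}{\tau_b}e^{-(s_0-s)/\tau_b}+O(\delta^2).$$
Exponentials with different rates are linearly independent. Thus $\sum_{b:\tau_b=\tau}\ell_br_b^{q}=0$ for every $\tau$ and every $3\le q\le m$.

For each time constant $\tau$, let $\mu_\tau$ be the signed measure that places mass $\ell_b$ at $r_b$ for each $b$ with $\tau_b=\tau$. Together these measures have total mass $1$ and at most $m$ atoms, none at $0$. By the Vandermonde determinant, a nonzero measure on $\mathbb R\setminus\{0\}$ with $j$ consecutive vanishing moments has more than $j$ atoms.

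If only one $\mu_\tau$ is nonzero, (a)–(c) show that its moments $1,\dots,m$ vanish, which is impossible. So at least two are nonzero. By (c), each has at least $m-1$ atoms. Hence $2(m-1)\le m$, which forces $m=2$ and $\tau_1\ne\tau_2$.

In this case, (a) puts $r$ in the line $\{\ell_1y_1+\ell_2y_2=0\}$, which is invariant under $A^-$. So $A^-r=\lambda r$ with $\lambda<0$. With $f_2$ as in (b) and $s<s_0$,
$$J_1(s)=\sum_{b=1}^2\frac{\ell_br_b^2}{1-\lambda\tau_b}e^{-(s_0-s)/\tau_b}.$$
Its vanishing gives $\ell_1=\ell_2=0$, a contradiction. This proves the first claim.

For the second claim we may assume $2m_+<m$. If $I_0,\dots,I_{2m_+-1}$ vanish identically, the arguments for (a)–(c) give $\sum_b\ell_br_b^q=0$ for $1\le q\le2m_+$. The polynomial $P(y)=\prod_{\ell_b>0}(1-y/r_b)^2$ then satisfies $\sum_b\ell_bP(r_b)=P(0)=1$. But every term of this sum is nonpositive. ∎

### 4.3. Networks that attain the bound

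The proof suggests choosing weights for which the first $m-1$ moments vanish. This can be done under Dale's law, with one network serving every spatial correlation function.

**Theorem 4.6.** *Let $m\ge2$, and label each population E or I so that both labels occur. There is a network obeying Dale's law with these labels, and a bump satisfying (B), such that $D(\epsilon)=O(\epsilon^m)$ for every noise (2.2) with $W_1=\dots=W_m$. If this common noise has positive spectrum at all large $k$, then $D(\epsilon)\asymp\epsilon^m$.*

*Proof.* **The network.** Let $\ell_b=(-1)^{b-1}\binom mb$. These numbers satisfy

$$\sum_b\ell_b=1,\qquad \sum_b\ell_b\,b^q=0\quad(1\le q<m). \tag{4.8}$$

Choose constants $\beta_c$, positive for E populations and negative for I populations, with $|\beta_c|\ge|\ell_c|$ and $\sum_c\beta_c=0$. This is possible because both labels occur. Set

$$\tau_b=1,\qquad w_{bc}(x)=\frac{\beta_c+\ell_c\cos x}{b},\qquad \theta_b=\frac{\sqrt3}{2b}.$$

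Dale's law holds, and $U_b=\sqrt3\cos(x)/b$ is a bump with $a_b=\pi/3$ and $\alpha_b=3/(2b)$. Its stability matrices are
$$A^-_{bc}=-\delta_{bc}+\ell_c,\qquad A^+_{bc}=-\delta_{bc}+\frac{4\beta_c+\ell_c}{3}.$$
Each has the eigenvalue $-1$ with multiplicity $m-1$. The remaining eigenvalues are $0$ and $-2/3$, respectively. So (B) holds, and the $\ell_b$ are the weights of Section 3.1. Theorem 4.2 gives the lower bound.

**The bump velocity.** Start from $u(0)=U$ and let $\xi(t)=\int_0^te^{-(t-s)}dW_1(s)$. Then $b\,u_b=y+b\nu\xi$ for a single field $y$, which obeys
$$\partial_ty=-y+\sum_c(\beta_c+\ell_c\cos)*H\big(y+c\nu\xi-\sqrt3/2\big).$$
It has the form $y=y_0(t)+R(t)\cos(x-\vartheta(t))$. By (4.8),
$$y=\sum_b\ell_b\,b\,u_b,\qquad \ell(u(\cdot+s))=\tfrac13\big[y(s+\pi/3)-y(s-\pi/3)\big].$$
Thus, on $\mathcal G$ and up to time $3nT$, we have $(y_0,R,\vartheta)=(0,\sqrt3,0)+\tilde O(\nu)$ and $\Theta_j=\vartheta(jT)$.

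Projecting the equation for $y$ onto $\sin(x-\vartheta)$ gives the exact identity

$$R\dot\vartheta=\sum_c\ell_c\Gamma(c\nu),\qquad \Gamma(s)=\int_{\{y+s\xi\ge\sqrt3/2\}}\sin(x-\vartheta)\,dx. \tag{4.9}$$

Since $y$ is even about $\vartheta$, we have $\Gamma(0)=0$.

Discard a further event of negligible probability so that $\|\xi(t)\|_{C^{m+1}}\le n$ for $t\le3nT$. By the implicit function theorem, the two endpoints in (4.9) are smooth functions of $s$ for $|s|\le m\nu$. The slopes there are bounded away from zero, so their derivatives through order $m+1$ are $\tilde O(1)$. Taylor's theorem and (4.8) remove every order below $m$:
$$R\dot\vartheta=\frac{\sum_c\ell_cc^m}{m!}\,\nu^m\,\Gamma^{(m)}(0)+\tilde O(\nu^{m+1}).$$

Implicit differentiation shows that $\Gamma^{(m)}(0)$ is a polynomial in the derivatives of $\xi$ of order at most $m$, evaluated at the threshold crossings of $y$. Its coefficients are smooth in $(y_0,R,\vartheta)$. Replacing $y$ by $\sqrt3\cos x$ changes it by $\tilde O(\nu)$. Therefore
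$$\dot\vartheta=\nu^m\,\Pi(\xi(t))+\tilde O(\nu^{m+1}),$$
where $\Pi$ is a fixed polynomial in the values $\partial_x^i\xi(\pm\pi/3)$, $i\le m$. By (4.9), $\Pi$ changes sign when $\xi$ is reflected.

**The variance.** For $s<t$, write $\xi(t)=e^{-(t-s)}\xi(s)+\hat\xi$. The field $\hat\xi$ is independent of $\xi(s)$ and reflection invariant in law, so $\mathbb E\,\Pi(\hat\xi)=0$. All the Gaussian moments involved are bounded, which gives
$$\big|\mathbb E\,\Pi(\xi(s))\Pi(\xi(t))\big|\le Ce^{-(t-s)}.$$
Integrating, $\mathbb E_0\Theta_{3n}^2\le Cn\epsilon^m$.

By (4.2), the conditional expectation of $\Theta_{3n}$ given the first $2n$ windows is $\sum_{j\le2n}Y_j+O(2^{-n})$. By (4.1), $\mathbb E_0Y_j^2=TD+O(2^{-j})$. Orthogonality of the $Y_j$ and Jensen's inequality now give
$$nTD\le\sum_{j=n+1}^{2n}\mathbb E_0Y_j^2+O(2^{-n})\le2\,\mathbb E_0\Theta_{3n}^2+O(2^{-n})\le Cn\epsilon^m.\qquad∎$$

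With the alternating labels E, I, E, …, every connection in this network weakens with distance. Other labelings, such as one E population with $m-1\geq2$ interneuron types, use some connections that strengthen with distance.

### 4.4. Correlated versus uncorrelated noise in the E/I network

Let $m=2$, $w_{12}=-w_{ei}$, and $w_{21}=w_{ie}$, where $w_{ei}$ and $w_{ie}$ decrease strictly with distance. In the notation of [6],
$$A^-=\begin{pmatrix}M_u&-M_u\\M_v&-M_v\end{pmatrix},\qquad (\ell_1,\ell_2)=\frac{(M_v,-M_u)}{M_v-M_u}.$$
Monotonicity of the kernels gives $M_u,M_v>0$, and (B) gives $M_v>M_u$. Thus $\ell_1>0>\ell_2$. Formula (4.3) is then the long-time interface formula of [6], with the noise amplitudes at threshold absorbed into $S$. It also agrees with Eq. (4.7) of the arXiv version of [6] once the plus sign in that denominator is changed to a minus sign.

**Corollary 4.7.** *Consider such an E/I network with a bump satisfying (B), and suppose $S(k)\ne0$ for all large $k$.*

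1. *If $S(k)\mathbf p(k)\ne0$ for some $k$, then $D(\epsilon)/\epsilon\to D_{\rm lin}>0$.*
2. *Otherwise $D(\epsilon)\asymp\epsilon^2$.*

*Independent E and I noise always gives the first case. For every such bump, some correlated noise gives the second.*

*Proof.* Theorem 4.1 gives the first case and the upper bound in the second. Since $\ell_1\ell_2\neq0$, both entries of $\mathbf p(k)$ are bounded away from zero for infinitely many $k$. For such $k$, if $S(k)\mathbf p(k)=0$, then $S(k)$ is a multiple of the orthogonal projection onto $\mathbf p(k)^\perp$. Both diagonal entries of that projection are bounded below, so (N) holds in the second case and Theorem 4.2 applies. Its off-diagonal entry is nonzero, so the noise cannot be independent.

To realize the second case, take $S(k)=e^{-k}\rho_k\rho_k^T$, where $\rho_k$ is a unit vector orthogonal to $\mathbf p(k)$. ∎

The second case occurs for the synaptic parameters of [6] with ordinary shared noise. On a ring of circumference $6\pi$, take
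$$w_{11}=0.5e^{-|x|},\quad w_{ei}=w_{ie}=0.15e^{-|x|/2},\quad w_{22}=0,\quad \tau_1=\tau_2=1,\quad \theta_1=\theta_2=0.24.$$
The threshold conditions hold with $a_1=a_2=a=\ln5$. The profile $U_2$ decreases with distance, and $U_1$ decreases on $[0,a]$. On $[a,3\pi-a]$ we have $U_1=0.48e^{-(x-a)}-0.24e^{-(x-a)/2}$, and $U_1<0.01$ on $[3\pi-a,3\pi]$. So $U$ is a bump, with
$$(\alpha_1,\alpha_2)=(0.36,\,0.12),\qquad A^-=\begin{pmatrix}1/3&-1/3\\1&-1\end{pmatrix},\qquad A^+=\begin{pmatrix}4/9&-1/2\\3/2&-1\end{pmatrix}.$$
The matrix $A^+$ has trace $-5/9$ and determinant $11/36$. Hence (B) holds, with $(\ell_1,\ell_2)=(3/2,-1/2)$.

To first order, an increment of shared noise moves the I center three times as far as the E center. The combination $\frac32\Delta_1-\frac12\Delta_2$ is therefore unchanged. For any positive noise spectrum, $W_1=W_2$ gives $D\asymp\epsilon^2$, while independent noise with the same spectrum gives $D\asymp\epsilon$. Equal half-widths are the configuration at which [6] found the *largest* variance under independent noise.

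## 5. Discussion

The reduction of wandering by E/I noise correlations found in [6] is the first step of a hierarchy. Shared noise displaces different populations by different amounts. A circuit that combines these positions with signed weights can extrapolate back to the position it would have had without noise. With $m$ populations, this extrapolation can remove $m-1$ orders in the noise amplitude. Under (B) and (N), no choice of widths, time constants, or correlations removes more.

For example, no interpopulation correlations can bring a stable bump of the three-population model in [2] below order $\epsilon^3$. The signs of the weights also matter. When time constants are equal and only one weight $\ell_b$ is positive, adding interneuron types cannot improve on $\epsilon^2$.

Exact cancellation requires tuning. Since $\mathbf p(1)\neq0$, a private noise component that makes $S(1)$ positive definite restores a term of order $\epsilon$ through (4.3). The higher exponents thus describe the limit in which the fluctuations are shared. Our constants also depend on $m$ and on the network, so the theorems do not compare circuits at a fixed noise level.

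We have not treated multiplicative noise, noise with finitely many Fourier modes, or sigmoids of finite gain. Some condition on the firing rate is needed for a lower bound. If $H$ were replaced in the equation for $y$ by a polynomial of degree less than $m$, then (4.8) would give $\dot\vartheta=0$ exactly. It remains open which smooth firing rates share the limit $\epsilon^m$.

## References

[1] Z. P. Adams and J. MacLaurin, *The isochronal phase of stochastic PDE and integral equations: Metastability and other properties*, arXiv:2210.10681.

[2] B. Ahmed, H. Cihak, and G. Handy, *Stability and wandering of bumps in neural fields with interneuron subtypes*, arXiv:2609.13074.

[3] S. Amari, *Dynamics of pattern formation in lateral-inhibition type neural fields*, Biol. Cybern., 27 (1977).

[4] P. Blomquist, J. Wyller, and G. T. Einevoll, *Localized activity patterns in two-population neuronal networks*, Phys. D, 206 (2005).

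[5] Y. Burak and I. R. Fiete, *Fundamental limits on persistent activity in networks of noisy neurons*, Proc. Natl. Acad. Sci. USA, 109 (2012).

[6] H. L. Cihak, T. L. Eissa, and Z. P. Kilpatrick, *Distinct excitatory and inhibitory bump wandering in a stochastic neural field*, arXiv:2203.02438.

[7] A. Compte, N. Brunel, P. S. Goldman-Rakic, and X.-J. Wang, *Synaptic mechanisms and network dynamics underlying spatial working memory in a cortical network model*, Cereb. Cortex, 10 (2000).

[8] A. Dechant and S. Sasa, *Fluctuation–response inequality out of equilibrium*, Proc. Natl. Acad. Sci. USA, 117 (2020).

[9] P. Diaconis and D. Freedman, *Iterated random functions*, SIAM Rev., 41 (1999).

[10] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[11] M. I. Gordin, *The central limit theorem for stationary processes*, Soviet Math. Dokl., 10 (1969).

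[12] Y. Hu, J. Zylberberg, and E. Shea-Brown, *The sign rule and beyond: Boundary effects, flexibility, and noise correlations in neural population codes*, arXiv:1307.3235.

[13] J. Inglis and J. MacLaurin, *A general framework for stochastic traveling waves and patterns, with application to neural field equations*, SIAM J. Appl. Dyn. Syst., 15 (2016).

[14] Z. P. Kilpatrick and B. Ermentrout, *Wandering bumps in stochastic neural fields*, SIAM J. Appl. Dyn. Syst., 12 (2013).

[15] H. H. Mo, *Symmetry, defects, and diffusion in continuous-memory recurrent networks*, arXiv:2605.03338.

[16] A. Polk, A. Litwin-Kumar, and B. Doiron, *Correlated neural variability in persistent state networks*, Proc. Natl. Acad. Sci. USA, 109 (2012).

[17] A. Renart et al., *The asynchronous state in cortical circuits*, Science, 327 (2010).

[18] K. Temme, S. Bravyi, and J. M. Gambetta, *Error mitigation for short-depth quantum circuits*, Phys. Rev. Lett., 119 (2017).

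[19] K. Wimmer, D. Q. Nykamp, C. Constantinidis, and A. Compte, *Bump attractor dynamics in prefrontal cortex explains behavioral precision in spatial working memory*, Nat. Neurosci., 17 (2014).
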